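\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{defi}[lemma]{Definition}
\newtheorem{rem}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title[Learning through a single mask]{Learning without ground truth through a single mask: stability, polynomial time, and the number of pixels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Equivariant imaging seeks to learn a translation invariant signal model from samples that are all seen through the same incomplete operator. The published sufficient conditions concern generic dense operators and do not cover pixel masks. We develop a quantitative theory for masks. Suppose that signals have $n$ pixels and that $m_0$ of them would suffice for stable recovery if the model were known. First, one fixed mask with $O(m_0\ln n)$ pixels determines the unknown model with condition number at most $3$. Second, with this mask a semidefinite program learns the signal distribution in polynomial time, within a constant factor of the error of the unmasked sample. Third, the factor $\ln n$ cannot be lowered in the worst case, nor replaced by an additive polylogarithmic term. Finally, for models of complexity $n^{o(1)}$ and any fixed $\gamma>0$, a mask of $n^\gamma$ independent random pixels has bounded condition number, although its translates may barely overlap.
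\end{abstract}

\maketitle

\section{Introduction}

Suppose that many images have been recorded by a sensor on which only a small fixed set of pixels works. Equivariant imaging \cite{CTD} learns to fill in the other pixels from the assumption that the unknown set of images is invariant under translations. The supporting theory is due to Tachella, Chen and Davies \cite{TCD}; see also the monograph \cite{TD}. For a cyclic group and a model of box-counting dimension $k$, they show that almost every operator with more than $2k+c_{\max}+1$ rows identifies the model, where $c_{\max}$ is the largest multiplicity in the representation. Masks form a null set of operators, so this theorem does not apply to them. It is also qualitative, and \cite{TCD} leaves sample complexity and the choice of an algorithm aside. We ask how many pixels one fixed mask needs for an invariant model to be learned stably and efficiently.

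Let $G$ be a finite abelian group of order $n\ge2$, for example a periodic grid of pixels. Let $H$ be the space of signals $v:G\to\R^q$, where $q$ is the number of channels. A \emph{mask} is a nonempty finite multiset $\Omega$ in $G$. We put
\[
(\tau_gv)(t)=v(g+t),\qquad \|v\|^2=\E_{t\in G}|v(t)|^2,\qquad \|v\|_\Omega^2=\E_{\omega\in\Omega}|v(\omega)|^2 .
\]
A \emph{model} is a nonempty closed set $X\subset H$ with $\tau_gX=X$ for all $g$. A mask $B$ has the \emph{restricted isometry property} (RIP) for $X$ if
\begin{equation}\label{rip}
\alpha\|z\|\le\|z\|_B\le\beta\|z\|\quad\text{for all }z\in X-X,\qquad \alpha=\sqrt{0.9},\quad\beta=\sqrt{1.1}.
\end{equation}
This is the usual condition for stable recovery when $X$ is known. A learner without ground truth has access only to the set $X|_\Omega$ of masked signals.

\begin{defi}
A mask $\Omega$ \emph{identifies} $X$ if every $v\in H$ with $(\tau_gv)|_\Omega\in X|_\Omega$ for all $g$ belongs to $X$. For $\kappa\ge1$, it is \emph{$\kappa$-stable} for $X$ if
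\[
\dist(v,X)\le\kappa\,\Delta_\Omega(v)\quad\text{for all }v\in H,\qquad
\Delta_\Omega(v)^2:=\E_{g}\inf_{x\in X}\|\tau_gv-x\|_\Omega^2 .
\]
\end{defi}

The first notion says that the inferred set of \cite{TCD} equals $X$, and the second is its quantitative form. The function $\Delta_\Omega$ is determined by $X|_\Omega$ and never exceeds $\dist(\cdot,X)$. Thus a stable mask lets us compute the distance from any signal to the unknown model, up to the condition number $\kappa$.

\subsection{Stability from translated copies of a mask}

The first result turns any mask that works for a known model into one that works for an unknown model.

\begin{theorem}\label{A}
Let $0<\zeta<1$ and let $S$ consist of $\lceil16\ln(4n/\zeta)\rceil$ independent uniform elements of $G$. With probability at least $1-\zeta$, for every model $X$ and every mask $B$ with the RIP for $X$, the mask $\Omega=B+S$ is $3$-stable for $X$.
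\end{theorem}

If $B$ has $m_0$ pixels, then $\Omega$ has $O(m_0\ln n)$ pixels. For incoherent models $B$ may be drawn at random (Lemma~\ref{examples}), so the design needs only a bound on the complexity of $X$. For comparison, observing every lag of a stationary covariance requires $\Omega-\Omega=G$, and hence at least $\sqrt n$ pixels \cite{RATL}. The guarantees for AmbientGAN \cite{BPD} use a new random operator for each sample. Those for AmbientFlow \cite{KDBA} assume compressibility under a known transform.

The mask $B+S$ is a group structured measurement in the sense of Junge and Lee \cite{JL1,JL2}, whose vector valued instrument is restriction to $B$. Translated copies of a subarray are also used in ESPRIT \cite{RK}. In coding theory, identification corresponds to a single-orbit characterization \cite{KS} and stability to robust local testability \cite{BS}. Our proof follows the expander argument for agreement tests \cite{DK,DDHR}.

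\subsection{Learning in polynomial time}

Write $W_2$ for the quadratic Wasserstein distance on $H$.

\begin{theorem}\label{B}
On the event of Theorem~\ref{A} the following also holds. Let $\mu$ be an invariant distribution on $X$, and let $\mu_N$ be the empirical measure of $x_1,\dots,x_N\in X$. Suppose that we observe $y_1,\dots,y_N$ on $\Omega=B+S$, with $\frac1N\sum_i\|y_i-x_i\|_\Omega^2\le\sigma^2$. Given only $B$, $S$, the $y_i$ and a tolerance $\xi>0$, a polynomial time algorithm returns $\hat x_1,\dots,\hat x_N\in H$ such that
\[
\Big(\frac1N\sum_{i=1}^N\|\hat x_i-x_i\|^2\Big)^{1/2}\le3W_2(\mu_N,\mu)+7\sigma+2\xi .
\]
In particular, their empirical measure $\hat\mu$ satisfies $W_2(\hat\mu,\mu)\le4W_2(\mu_N,\mu)+7\sigma+2\xi$.
\end{theorem}

Every convergence rate for the empirical measure of the clean signals therefore holds for masked signals as well, down to the noise level. The algorithm is a semidefinite relaxation of the kind used for unique games on expanders \cite{AKKSTV} and for multireference alignment \cite{BCSZ}. Its labels are the training samples.

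\subsection{Necessity of the logarithmic factor}

One might hope that the lack of ground truth costs only an additive number of pixels. This is false for masks, however they are designed.

\begin{theorem}\label{C}
\begin{enumerate}
\item[i)] On every $G$ there is a model for which one pixel has the RIP, while every $\kappa$-stable mask has at least $\ln n/\ln(10\kappa)$ pixels.
\item[ii)] Fix $r\ge1$ and let $G=\Z_2^d$ with $d>r$. There is a model for which $m_0\le C_r(\ln n)^r$ pixels have the RIP, while every identifying mask has at least $c_r(\ln n)^{r+1}$ pixels.
\end{enumerate}
\end{theorem}

By Theorem~\ref{A} and part i), the worst ratio over all models between the size of a smallest $3$-stable mask and that of a smallest RIP mask is of order $\ln n$, on every $G$. Part ii) rules out any general bound of the form $C(m_0+\ln^Cn)$.

\subsection{Masks with independent pixels}

The translates of $B+S$ overlap in whole copies of $B$. For a mask of $m\ll\sqrt n$ independent pixels, two distinct translates share only about $m^2/n$ pixels on average. A direct union bound over $v$ also fails, because the mask contains only $m\log_2n$ random bits. Nevertheless such masks are stable.

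\begin{theorem}\label{D}
Let $D\ge2$ be an integer and $\varepsilon\ge0$. Suppose that the model $X$ contains an $\varepsilon$-net of $K$ points, and that $m_0$ independent uniform pixels have the RIP for $X$ with probability at least $1-1/(100m)$. Let $\Omega$ consist of $m$ independent uniform pixels. Then, with probability at least $0.9$,
\[
\dist(v,X)\le300\cdot4^D\big(\Delta_\Omega(v)+\varepsilon\big)\quad\text{for all }v\in H
\]
and $\|z\|\le2\|z\|_\Omega$ for all $z\in X-X$, provided
\begin{equation}\label{mcond}
m\ge cD\max\big\{(n\ln n)^{1/D},\ m_0^D\ln(nK)\big\}.
\end{equation}
\end{theorem}

If $m_0$ and $\ln K$ are $n^{o(1)}$, then for any fixed $\gamma\in(0,1)$ we may take $m=\lceil n^\gamma\rceil$ and $D=\lfloor1/\gamma\rfloor+1$ once $n$ is large. The condition number then depends only on $\gamma$. We do not know whether $m_0\ln^Cn$ independent pixels suffice, and our polynomial time algorithm is only for the masks of Theorem~\ref{A}.

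\subsection{Organization}

Section~\ref{sec:sum} proves Theorem~\ref{A} and extends stability from sets to distributions. Section~\ref{sec:sdp} gives the algorithm, and Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:iid} treats independent pixels.

\subsection{Notation}

The letters $c,C,c_1$ denote numerical constants, and $c_r,C_r$ depend only on $r$. Sizes and averages of multisets count multiplicity, and $B+S$ is the multiset of all $|B||S|$ sums. Averages over $g,h,t$ are uniform on $G$. Distributions are Borel probability measures with finite second moment. For every mask $\Lambda$ we have
\begin{equation}\label{iso}
\|\tau_gv\|_\Lambda=\|v\|_{g+\Lambda},\qquad\E_g\|\tau_gv\|_\Lambda^2=\|v\|^2 .
\end{equation}
Since $X$ is invariant, translates of RIP masks have the RIP. So do multiset unions of RIP masks. In particular, $B+S$ has the RIP whenever $B$ does.

\section{Stability of sumset masks}\label{sec:sum}

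\subsection{The size of the first summand}

We begin with two standard bounds on $m_0$. The second covers the supports of mixtures of centered low-rank Gaussians.

\begin{lemma}\label{examples}
Suppose that $\max_t|z(t)|^2\le a\|z\|^2$ for all $z\in X-X$. Then $m_0$ independent uniform pixels have the RIP with probability at least $1-\rho$ in each of the following cases:
\begin{enumerate}
\item[i)] $X$ has $L$ elements and $m_0\ge300\,a\ln(2L^2/\rho)$;
\item[ii)] $X$ is a union of $L$ subspaces of dimension at most $k$ and $m_0\ge300\,a\ln(4kL^2/\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider $m_0$ independent positive semidefinite $j\times j$ matrices with mean $\mathrm{Id}$ and norm at most $a$. By the matrix Chernoff bound \cite{Tr}, their average has spectrum in $[0.9,1.1]$ except with probability at most $2j\exp(-m_0/(300a))$. Apply this to the quadratic forms $z\mapsto|z(\omega)|^2$, restricted to the line through a difference in case i) and to a sum of two of the subspaces in case ii). A union bound over at most $L^2$ pairs finishes the proof.
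\end{proof}

Incoherence is needed even for a known model. If $B$ has the RIP, translating the largest pixel of $z$ into $B$ shows that the hypothesis holds with $a=1.1|B|$.

\subsection{From local to global agreement}

For a multiset $S$, let $\lambda(S)$ be the maximum of $|\E_{s\in S}\chi(s)|$ over nontrivial characters $\chi$ of $G$. We write $\E_{g\sim h}$ for the average over $(g,h)=(t-s,t-s')$, where $t\in G$ and $s,s'\in S$ are independent and uniform. Both $g$ and $h$ are then uniform on $G$.

\begin{theorem}\label{sumset}
Let $B$ have the RIP for $X$ and let $\lambda=\lambda(S)<1$. Then $B+S$ is $\kappa$-stable for $X$ with
\[
\kappa=1+\frac\beta\alpha\sqrt{\frac2{1-\lambda^2}} .
\]
\end{theorem}

We state the Poincar\'e inequality in a form that will also apply to the relaxation in Section~\ref{sec:sdp}.

\begin{lemma}\label{poincare}
Let $\Gamma$ be a real positive semidefinite matrix indexed by $G$, with $\E_g\Gamma(g,g)\le b$, and let $\lambda=\lambda(S)$. Then
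\[
(1-\lambda^2)\big(b-\E_{g,h}\Gamma(g,h)\big)\le b-\E_{g\sim h}\Gamma(g,h).
\]
\end{lemma}

\begin{proof}
Write $\Gamma(g,h)=\langle F(g),F(h)\rangle$ and $\bar F=\E_gF(g)$, so that $\E_{g,h}\Gamma=\|\bar F\|^2$. By Parseval's identity,
\begin{align*}
\E_{g\sim h}\Gamma=\E_t\|\E_{s\in S}F(t-s)\|^2
&\le\|\bar F\|^2+\lambda^2\big(\E_g\|F(g)\|^2-\|\bar F\|^2\big)\\
&\le(1-\lambda^2)\|\bar F\|^2+\lambda^2b .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sumset}]
Let $\Omega=B+S$. Fix $v\in H$ and any family $(x_g)_{g\in G}$ in $X$. Put $f_g=\tau_{-g}x_g\in X$ and
\[
\eta^2=\E_g\|\tau_gv-x_g\|_\Omega^2=\E_g\|v-f_g\|_{g+\Omega}^2=\E_t\E_{s\in S}\|v-f_{t-s}\|_{t+B}^2 .
\]
For fixed $t$, the signals $f_{t-s}$ and $f_{t-s'}$ are independent and identically distributed. Their mean squared distance in $\|\cdot\|_{t+B}$ is twice their variance, and hence at most $2\E_s\|v-f_{t-s}\|_{t+B}^2$. The RIP of $t+B$ gives $\E_{g\sim h}\|f_g-f_h\|^2\le2\eta^2/\alpha^2$. Lemma~\ref{poincare} with $\Gamma(g,h)=\langle f_g,f_h\rangle$ and $b=\E_g\|f_g\|^2$ now yields
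\[
\E_{g,h}\|f_g-f_h\|^2\le\frac{2\eta^2}{\alpha^2(1-\lambda^2)} .
\]
By \eqref{iso}, the triangle inequality and the RIP of $g+\Omega$,
\[
\dist(v,X)\le\big(\E_{g,h}\|v-f_h\|_{g+\Omega}^2\big)^{1/2}\le\eta+\beta\big(\E_{g,h}\|f_g-f_h\|^2\big)^{1/2}\le\kappa\eta .
\]
The infimum of $\eta$ over all families is $\Delta_\Omega(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{A}]
We use the abelian case of the Alon--Roichman bound \cite{AR}. Hoeffding's inequality for the real and imaginary parts of each character gives $\Pp(\lambda(S)>1/2)\le4ne^{-|S|/16}\le\zeta$. For $\lambda\le1/2$ the constant in Theorem~\ref{sumset} is less than $3$.
\end{proof}

\subsection{Invariant distributions}

Let $W_2^\Omega(\mu,\nu)$ be the infimum of $(\E\|x-v\|_\Omega^2)^{1/2}$ over couplings $(x,v)$ of $\mu$ and $\nu$. This is the Wasserstein distance between the laws of the masked signals. The next statement applies to the masks of both Theorem~\ref{A} and Theorem~\ref{D}. It makes no assumption on $\nu$ beyond invariance.

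\begin{prop}\label{wass}
Let $\kappa\ge1$. Suppose that $\dist(v,X)\le\kappa(\Delta_\Omega(v)+\varepsilon)$ on $H$ and that $\|z\|\le2\|z\|_\Omega$ on $X-X$. Then
\[
W_2(\mu,\nu)\le5\kappa\big(W_2^\Omega(\mu,\nu)+\varepsilon\big)
\]
for every distribution $\mu$ on $X$ and every invariant distribution $\nu$ on $H$.
\end{prop}

\begin{proof}
Fix a coupling, and let $a^2=\E\|x-v\|_\Omega^2$ and $b^2=\E\dist(v,X)^2$. Invariance of $\nu$ gives $\E\Delta_\Omega(v)^2\le a^2$, so $b\le\kappa(a+\varepsilon)$. Let $\pi:H\to X$ be a Borel nearest point map, and let $g$ be uniform and independent of $(x,v)$. Then $v'=\tau_gv$ has law $\nu$ and is independent of $g$. Put $x'=\tau_{-g}\pi(v')\in X$. Since $v-x'=\tau_{-g}(v'-\pi(v'))$, identity \eqref{iso} gives $\E\|v-x'\|_\Omega^2=\E\|v-x'\|^2=b^2$. Therefore
\[
(\E\|x-v\|^2)^{1/2}\le b+2(\E\|x-x'\|_\Omega^2)^{1/2}\le b+2(a+b)\le5\kappa(a+\varepsilon).\qedhere
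\]
\end{proof}

\begin{rem}
Vector valued pixels cover other group structured measurements \cite{JL1,JL2}. Let $T$ be an orthogonal representation of $G$ on $\R^p$, and let $u:\R^p\to\R^q$ satisfy $\E_gT_g^*u^*uT_g=\mathrm{Id}$. The map $(Jx)(t)=uT_tx$ is an isometry into $H$ with $JT_g=\tau_gJ$. The measurements $(uT_\omega x)_{\omega\in\Omega}$ are the masked signal $(Jx)|_\Omega$. Hence all our upper bounds apply to them, with the model $JX$.
\end{rem}

\section{Reconstruction by semidefinite programming}\label{sec:sdp}

We would like to place one training sample at each $g\in G$ so that neighboring samples agree where their masks overlap. We relax this assignment problem. Let $\mathcal M$ be the set of real symmetric matrices indexed by $G\times\{1,\dots,N\}$, with entries $M_{gh}(i,j)$, such that
\begin{equation}\label{feas}
M\succeq0,\qquad M_{gh}(i,j)\ge0,\qquad\sum_jM_{gh}(i,j)=\frac1N\quad\text{for all }g,h,i .
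\end{equation}
Each block $M_{gh}$ is a probability distribution on pairs $(i,j)$ with uniform marginals. The algorithm minimizes
\[
\cost(M)=\E_t\E_{s,s'\in S}\sum_{i,j}M_{t-s,\,t-s'}(i,j)\,\|\tau_sy_i-\tau_{s'}y_j\|_B^2
\]
over $\mathcal M$ and returns
\begin{equation}\label{round}
\hat x_i(t)=N\,\E_g\E_{\omega\in\Omega}\sum_jM_{g,\,g+t-\omega}(i,j)\,y_j(\omega).
\end{equation}
Both formulas use the $y_i$ only on $\Omega=B+S$.

\begin{theorem}\label{sdp}
Let $B$ have the RIP for $X$ and let $\lambda=\lambda(S)<1$. Let $x_i$, $y_i$, $\sigma$ and $\mu_N$ be as in Theorem~\ref{B}. Suppose that $M\in\mathcal M$ has cost within $\xi^2$ of the minimum. Then, for every invariant distribution $\nu$ on $H$,
\[
\Big(\frac1N\sum_i\|\hat x_i-x_i\|^2\Big)^{1/2}\le\sigma+\frac{\beta}{\alpha\sqrt{1-\lambda^2}}\big(2\beta W_2(\mu_N,\nu)+4\sigma+\xi\big).
\]
\end{theorem}

\begin{rem}
The bound depends only on the noise and on the distance from the clean sample to the set of invariant distributions. The samples need not be independent. The clean signals enter the proof as a Euclidean embedding of the labels, which the algorithm never has to know.
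\end{rem}

\begin{proof}[Proof of Theorem~\ref{sdp}]
Put $f_{g,i}=\tau_{-g}x_i$. For $M'\in\mathcal M$ define
\[
d_{M'}(g,h)=\sum_{i,j}M'_{gh}(i,j)\|f_{g,i}-f_{h,j}\|^2,\qquad E(M')=\big(\E_{g\sim h}d_{M'}(g,h)\big)^{1/2}.
\]
Because the marginals are uniform, replacing all $y_i$ by $x_i$ changes $\cost(M')^{1/2}$ by at most $2\sigma$. Moreover, $\tau_sx_i-\tau_{s'}x_j$ lies in $X-X$ and has the same norm as $f_{t-s,i}-f_{t-s',j}$. Thus \eqref{rip} implies
\begin{equation}\label{sandwich}
\alpha E(M')-2\sigma\le\cost(M')^{1/2}\le\beta E(M')+2\sigma .
\end{equation}

\noindent\textbf{Step 1: a feasible point of small cost.}
Let $W=W_2(\mu_N,\nu)$. Choose a random pair $(v,I)$ with $v\sim\nu$, $I$ uniform on $\{1,\dots,N\}$, and $\E\|v-x_I\|^2=W^2$. Let $p(\cdot\,|\,v)$ be the conditional law of $I$. Given $v$, draw $I_g\sim p(\cdot\,|\,\tau_gv)$ independently for $g\in G$. By invariance, $(\tau_gv,I_g)$ has the law of $(v,I)$. Hence $I_g$ is uniform and $\E\|v-f_{g,I_g}\|^2=W^2$. The matrix $M'_{gh}(i,j)=\Pp(I_g=i,I_h=j)$ is a second moment matrix of indicators, so it lies in $\mathcal M$. The triangle inequality gives $E(M')\le2W$. Applying \eqref{sandwich} to $M'$ and to $M$, we obtain
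\begin{equation}\label{edge}
\alpha E(M)\le2\beta W+4\sigma+\xi .
\end{equation}

\noindent\textbf{Step 2: from neighbors to all pairs.}
Let
\[
\Gamma(g,h)=\sum_{i,j}M_{gh}(i,j)\langle f_{g,i},f_{h,j}\rangle,\qquad b=\frac1N\sum_i\|x_i\|^2 .
\]
The entrywise product of $M$ with a Gram matrix is positive semidefinite by Schur's theorem. Summing over blocks preserves this property, so $\Gamma\succeq0$. By \eqref{feas} we have $d_M=2b-2\Gamma$ and $d_M\ge0$. In particular, $\Gamma(g,g)\le b$. Lemma~\ref{poincare} gives
\begin{equation}\label{allpairs}
\E_{g,h}d_M(g,h)\le\frac{E(M)^2}{1-\lambda^2}.
\end{equation}

\noindent\textbf{Step 3: the output.}
Formula \eqref{round} is a convex combination. By Jensen's inequality and the substitution $h=g+t-\omega$,
\[
\frac1N\sum_i\|\hat x_i-x_i\|^2\le\E_{g,h}\sum_{i,j}M_{gh}(i,j)\|y_j-\tau_{h-g}x_i\|_\Omega^2 .
\]
Since $\Omega$ has the RIP, $\|x_j-\tau_{h-g}x_i\|_\Omega\le\beta\|f_{h,j}-f_{g,i}\|$. The square root of the right side is therefore at most $\sigma+\beta(\E_{g,h}d_M(g,h))^{1/2}$. Now use \eqref{edge} and \eqref{allpairs}.
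\end{proof}

\begin{proof}[Proof of Theorem~\ref{B}]
For $\lambda\le1/2$ we have $\beta/(\alpha\sqrt{1-\lambda^2})<1.28$, so Theorem~\ref{sdp} with $\nu=\mu$ gives the first bound. The second follows by the triangle inequality for $W_2$.

For the running time, let $V\subset\R^{nN}$ be the subspace of vectors that sum to zero in each block. A matrix in $\mathcal M$ is the constant matrix with entries $N^{-2}$, plus a positive semidefinite matrix $M_0$ supported on $V$ whose entries are at least $-N^{-2}$. In the variable $M_0$ the feasible set is a convex body of polynomial diameter. It contains a ball of inverse polynomial radius around $(2N)^{-1}$ times the projection onto $V$. The ellipsoid method \cite{GLS} thus finds a feasible point within $\xi^2$ of the minimum in time polynomial in $n$, the input length and $\ln(1/\xi)$.
\end{proof}

\section{Lower bounds for arbitrary masks}\label{sec:lower}

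\subsection{Polynomial phases}

Let $G=\Z_2^d$, $q=1$ and $1\le r<d$. Let $\mathcal P$ be the space of polynomial functions $\F_2^d\to\F_2$ of degree at most $r$. Let $\mathcal Q$ be the span of the multilinear monomials of degree exactly $r+1$. For $Q\in\mathcal Q$ put
\[
X_Q=\{(-1)^{Q+P}:P\in\mathcal P\},
\]
and let $\mu_Q$ be uniform on $X_Q$. Since $\tau_gQ-Q\in\mathcal P$, both $X_Q$ and $\mu_Q$ are invariant.

\begin{theorem}\label{RM}
There is a mask with at most $C2^r(d+1)^r$ pixels that has the RIP for every $X_Q$. A mask $\Omega$ with fewer than $\binom d{r+1}$ pixels identifies none of the $X_Q$. Moreover, let $Q$ be uniform and independent of such a mask. Then every estimator $\hat\mu$ based on any number of independent masked samples from $\mu_Q$ satisfies
\[
\Pp\big(W_2(\hat\mu,\mu_Q)\ge2^{-(r+1)/2}\big)\ge\tfrac12 .
\]
\end{theorem}

\begin{rem}
The obstruction persists when the learner knows that the model is one of the $X_Q$. All these models have the same size and the same RIP masks.
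\end{rem}

\begin{proof}[Proof of Theorem~\ref{RM}]
We use the minimum distance of Reed--Muller codes \cite{MS}: a nonzero polynomial function of degree at most $j$ is nonzero on at least a $2^{-j}$ fraction of $\F_2^d$. It implies that Lemma~\ref{examples}~i) applies to $X_0$ with $a=2^r$ and $\log_2L\le(d+1)^r$. Multiplication by $(-1)^Q$ preserves $\|\cdot\|$ and every $\|\cdot\|_B$. This proves the first assertion. The same fact gives
\begin{equation}\label{sep}
\|x-x'\|^2\ge4\cdot2^{-(r+1)}\qquad(x\in X_Q,\ x'\in X_{Q'},\ Q\ne Q').
\end{equation}

If $|\Omega|<\binom d{r+1}=\dim\mathcal Q$, the restriction map $Q\mapsto Q|_\Omega$ has a nonzero kernel. Let $Q_0\ne0$ lie in it. Then $X_{Q+Q_0}$ is an invariant set, disjoint from $X_Q$, with the same restriction to $\Omega$. So $\Omega$ does not identify $X_Q$.

The law of the masked samples depends on $Q$ only through $Q|_\Omega$. Given $\Omega$, $Q|_\Omega$ and the samples, $Q$ is therefore uniform on a coset with at least two elements. By \eqref{sep}, the inequality $W_2(\hat\mu,\mu_Q)<2^{-(r+1)/2}$ holds for at most one of them.
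\end{proof}

\begin{proof}[Proof of Theorem~\ref{C}]
Part ii) follows from Theorem~\ref{RM}, since $d=\log_2n$.

For i), let $X$ consist of the constant real signals. Any single pixel has the RIP. Let $\Omega$ have $m$ pixels, put $L=\lceil9\kappa\rceil\le10\kappa$, and suppose that $L^m<n$. Divide the unit circle into $L$ equal arcs. Two distinct characters take values in the same arc at every $\omega\in\Omega$. Their quotient $\chi\ne1$ satisfies $|\chi(\omega)-1|\le2\pi/L$ on $\Omega$. The signal $v=\operatorname{Re}\chi$ has mean zero, so $\dist(v,X)=\|v\|\ge1/\sqrt2$. Comparing $\tau_gv$ with the constant $v(g)$ gives $\kappa\Delta_\Omega(v)\le2\pi/9<1/\sqrt2$. Hence a $\kappa$-stable mask must satisfy $(10\kappa)^m\ge n$.
\end{proof}

\subsection{Identification without stability}

When no bound on $\kappa$ is required, the logarithm is replaced by the smallest number $d(G)$ of generators of $G$.

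\begin{prop}\label{exact}
Let $d=d(G)$. If restriction to $B$ is injective on $X$, then a mask with $(d+1)|B|$ pixels identifies $X$. Conversely, for $q=2$ there is a model on which $d+1$ pixels are injective, while every identifying mask has at least $\binom d2$ pixels.
\end{prop}

\begin{proof}
Let $e_1,\dots,e_d$ generate $G$ and let $\Omega=B+\{0,e_1,\dots,e_d\}$. Suppose that $v$ agrees with some $f_g\in X$ on $g+\Omega$ for every $g$. Then $f_g$ and $f_{g+e_i}$ agree on $g+e_i+B$, so they are equal. Hence $f_g$ does not depend on $g$, and $v=f_0\in X$.

For the converse, the structure theorem gives a prime $p$ and a surjection $\pi:G\to\F_p^d$. Identify $\R^2$ with $\mathbb C$, fix a primitive $p$th root of unity $\vartheta$, and let $X=\{\vartheta^{P\circ\pi}:P\text{ affine}\}$. Preimages of an affine basis form an injective mask. If $|\Omega|<\binom d2$, some nonzero $Q(t)=\sum_{i<j}c_{ij}t_it_j$ vanishes on $\pi(\Omega)$. This function is not affine, but $Q(h+\cdot)-Q$ is affine for every $h$. Thus $v=\vartheta^{Q\circ\pi}$ lies outside $X$, although $(\tau_gv)|_\Omega\in X|_\Omega$ for all $g$.
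\end{proof}

\begin{rem}
On a planar grid, $3|B|$ pixels therefore suffice for identification. Theorem~\ref{C}~i) applies to such grids, but Theorem~\ref{RM} does not. We leave open whether $O(m_0+\ln n)$ pixels can be stable on planar grids.
\end{rem}

\section{Stability of masks with independent pixels}\label{sec:iid}

We now prove Theorem~\ref{D}. We show that a signal with small $\Delta_\Omega$ can be approximately regenerated from at most $m_0^{D-1}$ elements of the model. This reduces the possible counterexamples to a short list, which we test on pixels that were held back. Counting codewords by propagation from a small seed is a known method for locally correctable codes \cite{BGT}. Here propagation is possible because translations commute. The testing step is a small-ball argument in the style of Mendelson \cite{Me}.

Throughout the section we assume the hypotheses of Theorem~\ref{D}. Put
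\[
R=\Big\lfloor\frac m{(D+1)m_0}\Big\rfloor,\qquad\ell=Rm_0 .
\]
Divide the first $(D+1)\ell\ge m/2$ pixels into \emph{portions} $\Omega_1,\dots,\Omega_{D+1}$. Each portion consists of $R$ \emph{blocks} of $m_0$ pixels. By \eqref{mcond},
\begin{equation}\label{sizes}
\ell\ge c_1\ln n,\qquad\ell^D\ge c_1n\ln n,\qquad R\ge c_1m_0^{D-1}\ln(nK),
\end{equation}
where $c_1$ is as large as we wish if $c$ is large.

Let $Y\subset X$ be the union of all translates of the $\varepsilon$-net. It is invariant and $|Y|\le nK$. For a block $B$ and $w\in H$, let $\Pi_Bw$ minimize $\|w-y\|_B$ over $y\in Y$, with ties broken by a fixed order. Note that $\Pi_Bw$ depends only on $w|_B$. For every $y\in Y$ we have $\|\Pi_Bw-y\|_B\le2\|w-y\|_B$. Consequently, if $B$ and $\Lambda$ have the RIP, then
\begin{equation}\label{dec}
\|\Pi_Bw-y\|\le\frac2\alpha\|w-y\|_B,\qquad\|\Pi_Bw-y\|_\Lambda\le3\|w-y\|_B .
\end{equation}
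For a family of signals indexed by $g$ we abbreviate $\tn{F_g}_\Lambda=(\E_g\|F_g\|_\Lambda^2)^{1/2}$. By \eqref{iso}, $\tn{\tau_gw}_\Lambda=\|w\|$ for every mask $\Lambda$.

\subsection{Regenerating a signal from a small seed}

For fixed portions, let $\omega_j$ be uniform on $\Omega_j$, independently for $j=1,\dots,D$. Put $s_j=\omega_1+\dots+\omega_j$ and $s_0=0$. We write $\Pp_\omega$ and $\E_\omega$ for this auxiliary randomness.

\begin{lemma}\label{mix}
With probability at least $0.98$ over $\Omega_1,\dots,\Omega_D$,
\begin{equation}\label{cover}
\Pp_\omega(s_D=t)\ge\frac1{4n}\quad\text{for all }t\in G .
\end{equation}
\end{lemma}

\begin{proof}
Let $p(t)=n\Pp_\omega(s_{D-1}=t)$. By Parseval's identity,
\[
\E_tp(t)^2=\sum_\chi\prod_{j<D}\big|\E_{\omega\in\Omega_j}\chi(\omega)\big|^2 .
\]
Its expectation over the portions is $1+(n-1)\ell^{1-D}$. With probability at least $0.99$ it is therefore at most $V:=100(1+n\ell^{1-D})$. On that event the function $p'=p\,\mathbf 1_{\{p\le2V\}}$ has mean at least $1/2$. For each $t$,
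\[
n\Pp_\omega(s_D=t)\ge\E_{\omega\in\Omega_D}p'(t-\omega).
\]
Given the earlier portions, the right side is an average of $\ell$ independent variables in $[0,2V]$ with mean at least $1/2$. By Chernoff's bound it is below $1/4$ with probability at most $\exp(-\ell/(32V))$. Since $\ell/V\ge\min\{\ell,\ell^D/n\}/200$, this is at most $1/(100n)$ by \eqref{sizes}. Sum over $t$.
\end{proof}

\begin{lemma}\label{seed}
Suppose that \eqref{cover} holds and that $B,\Omega_1,\dots,\Omega_D$ have the RIP, where $B$ is a block. There is a set $\mathcal W_B\subset H$, determined by these masks and $Y$, with $|\mathcal W_B|\le(nK)^{m_0^{D-1}}$ and the following property. If $v\in H$ and a family $(x_g)$ in $Y$ satisfy
\[
\tn{\tau_gv-x_g}_\Lambda\le\eta\qquad\text{for }\Lambda=B,\Omega_1,\dots,\Omega_D,
\]
then $\|w-\tau_{g_0}v\|\le4\cdot3^D\eta$ for some $w\in\mathcal W_B$ and $g_0\in G$.
\end{lemma}

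\begin{proof}
For $\omega\in G$ define a nonlinear map $\Phi_\omega:H\to H$ by
\[
(\Phi_\omega f)(g)=(\Pi_B\tau_gf)(\omega).
\]
It predicts $f(g+\omega)$ from the values of $f$ on $g+B$, and it commutes with translations. Put $v_0=v$, $v_j=\Phi_{\omega_j}v_{j-1}$ and $e_j^2=\E_\omega\|v_j-\tau_{s_j}v\|^2$.

Fix $\omega_1,\dots,\omega_{j-1}$ and write $f=v_{j-1}$ and $s=s_{j-1}$. Exchanging the averages over $\omega_j$ and $g$, and then using \eqref{dec}, we get
\begin{align*}
\big(\E_{\omega_j}\|\Phi_{\omega_j}f-\tau_{s+\omega_j}v\|^2\big)^{1/2}
&=\tn{\Pi_B\tau_gf-\tau_{g+s}v}_{\Omega_j}\\
&\le\tn{\Pi_B\tau_gf-x_{g+s}}_{\Omega_j}+\eta\\
&\le3\tn{\tau_gf-x_{g+s}}_B+\eta\\
&\le3\|f-\tau_sv\|+4\eta .
\end{align*}
Hence $e_j\le3e_{j-1}+4\eta$. As $e_0=0$, this gives $e_D\le2\cdot3^D\eta$. Choose $g_0$ such that
\begin{equation}\label{gzero}
\E_\omega|v_D(g_0)-v(g_0+s_D)|^2\le e_D^2 .
\end{equation}

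Next we determine what $v_D(g_0)$ depends on. The value $v_1(g)$ is determined by $\omega_1$ and the label $\Pi_B\tau_gv\in Y$. The value $v_j(g)$ is determined by $\omega_j$ and the values of $v_{j-1}$ on $g+B$. Let $U$ be the set of sums of $D-1$ elements of $B$, so that $|U|\le m_0^{D-1}$. By induction there is a function $\Psi:G^D\times Y^U\to\R^q$, depending only on $B$ and $Y$, such that
\[
v_D(g_0)=\Psi(\omega_1,\dots,\omega_D;\mathbf y),\qquad\mathbf y=(\Pi_B\tau_{g_0+u}v)_{u\in U}.
\]
The seed $\mathbf y$ is the same for all choices of $\omega_1,\dots,\omega_D$.

For an arbitrary $\mathbf y\in Y^U$ define
\[
w_{\mathbf y}(t)=\E_\omega\big[\Psi(\omega_1,\dots,\omega_D;\mathbf y)\,\big|\,s_D=t\big],
\]
and let $\mathcal W_B=\{w_{\mathbf y}:\mathbf y\in Y^U\}$. For the seed coming from $v$, Jensen's inequality, \eqref{cover} and \eqref{gzero} give
\[
\tfrac14\|w_{\mathbf y}-\tau_{g_0}v\|^2\le\sum_t\Pp_\omega(s_D=t)\,|w_{\mathbf y}(t)-v(g_0+t)|^2\le e_D^2 .\qedhere
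\]
\end{proof}

\subsection{Testing on fresh blocks}

We say that a block $B'$ \emph{detects} the pair $(B,w)$ if $B'$ has the RIP and
\[
\tn{\tau_gw-\Pi_B\tau_gw}_{B'}\ge\tfrac12\dist(w,Y).
\]

\begin{lemma}\label{detect}
Fix $w\in H$ and a block $B$ with the RIP. A block $B'$ of $m_0$ independent uniform pixels detects $(B,w)$ with probability at least $1/100$.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the event that $B'$ has the RIP, so that $\Pp(\mathcal E)\ge0.99$. Let $y\in Y$ be nearest to $w$, and put $u=w-y$ and $\delta=\|u\|$. We may assume $\delta>0$. The signals $z_g=\Pi_B\tau_gw-\tau_gy$ lie in $X-X$. By \eqref{dec} and \eqref{iso}, $(\E_g\|z_g\|^2)^{1/2}\le2\delta/\alpha$. Put
\[
Z=\tn{\tau_gw-\Pi_B\tau_gw}_{B'}^2=\tn{\tau_gu-z_g}_{B'}^2 .
\]
Since $Y$ is invariant, $\E Z=\E_g\|\tau_gw-\Pi_B\tau_gw\|^2\ge\delta^2$. On $\mathcal E$ we have
\[
Z\le(1+2\beta/\alpha)^2\delta^2\le10.4\,\delta^2 .
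\]
For $z\in X-X$, the identity $\E\|z\|_{B'}^2=\|z\|^2$ and the lower bound in \eqref{rip} imply
\[
\E\big[\|z\|_{B'}^2\mathbf 1_{\mathcal E^c}\big]\le(1-0.9\cdot0.99)\|z\|^2=0.109\,\|z\|^2 .
\]
Also $\tn{\tau_gu}_{B'}=\delta$ for every $B'$. Therefore
\[
\big(\E[Z\mathbf 1_{\mathcal E^c}]\big)^{1/2}\le0.1\,\delta+\sqrt{0.109}\cdot\frac{2\delta}\alpha\le0.8\,\delta .
\]
It follows that
\[
0.36\,\delta^2\le\E[Z\mathbf 1_{\mathcal E}]\le0.25\,\delta^2+10.4\,\delta^2\,\Pp\big(\mathcal E\cap\{Z\ge\delta^2/4\}\big),
\]
which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{D}]
There are at most $m$ blocks, so all of them have the RIP with probability at least $0.99$. By Lemma~\ref{mix}, \eqref{cover} holds with probability at least $0.98$.

Condition on $\Omega_1,\dots,\Omega_D$ such that \eqref{cover} holds and all their blocks have the RIP. For a block $B$ of $\Omega_1$ and $w\in\mathcal W_B$, Lemma~\ref{detect} and Chernoff's bound show that at least $R/200$ blocks of $\Omega_{D+1}$ detect $(B,w)$, except with probability at most $e^{-R/800}$. The number of such pairs is at most $R(nK)^{m_0^{D-1}}$. By \eqref{sizes}, the total failure probability is at most $0.01$.

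All these events hold together with probability at least $0.96$, and we now assume them. The union $\Omega^\circ$ of the portions has the RIP and contains at least half of $\Omega$. This gives $\|z\|\le2\|z\|_\Omega$ on $X-X$.

Let $v\in H$ be arbitrary, and let $x_g\in Y$ minimize $\|\tau_gv-x_g\|_{\Omega^\circ}$. Since $Y$ is an $\varepsilon$-net of $X$,
\[
\tn{\tau_gv-x_g}_{\Omega^\circ}\le\sqrt2\,\Delta_\Omega(v)+\beta\varepsilon .
\]
With $\eta=\sqrt{2(D+1)}\,(\Delta_\Omega(v)+\varepsilon)$ we thus have $\tn{\tau_gv-x_g}_{\Omega_j}\le\eta$ for every $j\le D+1$. By averaging, some block $B$ of $\Omega_1$ satisfies $\tn{\tau_gv-x_g}_B\le\eta$ as well. Take $w$ and $g_0$ from Lemma~\ref{seed} and put $\theta=5\cdot3^D\eta$. Then $\|w-\tau_{g_0}v\|\le\theta$, and by \eqref{iso},
\[
\tn{\tau_gw-x_{g+g_0}}_\Lambda\le\theta\qquad\text{for }\Lambda=B\text{ and }\Lambda=\Omega_{D+1}.
\]
At least one in $200$ blocks of $\Omega_{D+1}$ detects $(B,w)$. One of these, say $B'$, therefore satisfies $\tn{\tau_gw-x_{g+g_0}}_{B'}\le\sqrt{200}\,\theta\le15\theta$. By \eqref{dec},
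\[
\tfrac12\dist(w,Y)\le\tn{\tau_gw-x_{g+g_0}}_{B'}+\tn{x_{g+g_0}-\Pi_B\tau_gw}_{B'}\le18\theta .
\]
Hence $\dist(v,X)=\dist(\tau_{g_0}v,X)\le37\theta$. Finally, $185\sqrt2<300$ and $\sqrt{D+1}\,3^D\le4^D$ for $D\ge2$, which gives the stated constant.
\end{proof}

\begin{rem}
For $2\le m_0\le n$, the choice $D=\max\{2,\lceil\sqrt{\ln n/\ln m_0}\,\rceil\}$ shows that
\[
m=\exp\big(O(\sqrt{\ln n\,\ln m_0})\big)\ln(nK)
\]
independent pixels suffice, with condition number $\exp(O(\sqrt{\ln n}))$. For a finite model one may take $\varepsilon=0$. For the part of a union of $L$ subspaces of dimension $k$ that lies in the unit ball, one has $\ln K\le\ln L+k\ln(3/\varepsilon)$ when $0<\varepsilon\le1$. The accuracy $\varepsilon$ then enters only through its logarithm.
\end{rem}

Table~\ref{tab} compares the three designs. In its first row, $m_0$ need only be the size of an injective mask.

\begin{table}[h]
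\caption{Number of pixels in one fixed mask for learning an invariant model.}\label{tab}
\small
\begin{tabular}{l|c|l}
Mask & Order of $m$ & Guarantee\\\hline\hline
$B+\{0,e_1,\dots,e_{d(G)}\}$ & $m_0\,d(G)$ & identification\\\hline
$B+S$ with random $S$ & $m_0\ln n$ & $\kappa=3$, polynomial time\\\hline
Independent pixels & $D\max\{(n\ln n)^{1/D},\,m_0^D\ln(nK)\}$ & $\kappa=300\cdot4^D$, up to $\varepsilon$
\end{tabular}
\end{table}

\end{document}
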